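# TIGHT CONVEX APPROXIMATIONS OF EVERY FINITE ORDER OF SMOOTHNESS FOR MAXIMUM-LIKE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the support function of a compact subset $K$ of the unit sphere of $\mathbb R^n$, $n\ge2$. K. Zhang showed that the quadratic upper compensated convex transform of $F$ is a convex $C^{1,1}$ approximation which equals $F$ away from the medial axis of $K$. For every integer $k\ge2$ we construct a convex $C^{k-1,1}$ approximation with the same Hessian bound and almost the same uniform error. The bounds on its higher derivatives depend on the dimension but not on $K$. It equals $F$ wherever one point $p\in K$ leads every other $q\in K$ by a fixed multiple of $|p-q|^{k/(k-1)}$. For finite $K$, this contact set is the largest possible for a $C^{k-1,1}$ majorant, up to a null set and a factor in the derivative bound depending only on $n$ and $k$. If $K$ has $m$ points, the non-contact volume grows at most like $m^{(k-2)/(k-1)}$ in a fixed dimension, and this exponent is optimal. We also find the exact asymptotic value of the least non-contact volume for each finite $K$. The construction gives a convex Whitney extension theorem of class $C^{k-1,1}$, on arbitrary sets, for jets whose Taylor polynomials are affine.

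*2020 Mathematics Subject Classification.* 52A41, 26B25, 41A29, 90C25.

*Key words and phrases.* Maximum function, compensated convex transform, tight approximation, contact set, convex Whitney extension, perfect B-spline.

## 1. Introduction

This paper concerns smooth convex approximations of the maximum-like function
$$F(x)=\max\{\langle x,p\rangle,\ p\in K\},\qquad x\in\mathbb R^n,$$
where $n\ge2$ and $K\subset S^{n-1}$ is non-empty and compact. The standard basis gives the maximum function $\max_i x_i$. Zhang [16] introduced the quadratic upper transform $C^u_{2,\lambda}(F)=\lambda|\cdot|^2-C(\lambda|\cdot|^2-F)$, where $C$ denotes the convex envelope of a function or the convex hull of a set. His formula for it in [17, Theorem 1.1], together with the minimax theorem, gives
$$C^u_{2,\lambda}(F)(x)=\max_{a\in C(K)}\Big(\langle x,a\rangle+\frac{1-|a|^2}{4\lambda}\Big)=\min_{y}\big(F(y)+\lambda|x-y|^2\big)+\frac1{4\lambda}.\tag{1}$$

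The same theorem establishes four properties of the transform. Its error lies in $[0,1/\lambda]$. It is convex, with a $2\lambda$-Lipschitz gradient. It equals $F$ at points outside $C(K/(2\lambda))$ whose distance from the medial axis $M_K$ exceeds $2/\lambda$. Finally, if $K$ has $m$ points and $R>1/\lambda$, it differs from $F$ on a fraction at most $C(m,n)/(\lambda R)$ of the open ball $B_R=B(0,R)$.

We ask how much of this tightness survives when more derivatives are required. For an integer $k\ge2$, let $[g]_k$ be the Lipschitz constant of $D^{k-1}g$ in the Euclidean operator norm, and write $g\in C^{k-1,1}$ when $[g]_k<\infty$. Throughout,
$$\alpha=\frac1{k-1}.$$

**Theorem 1.1.** *Let $K\subset S^{n-1}$ be non-empty and compact, and let $k\ge2$, $\lambda>0$ and $0<\epsilon\le1$. There is a function $G:\mathbb R^n\to\mathbb R$ with the following properties.*

(i) **Uniform error estimate.** *We have $C^u_{2,\lambda}(F)\le G\le C^u_{2,\lambda}(F)+\epsilon/(4\lambda)$. In particular,*
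$$0\le G-F\le\frac{1+\epsilon}{4\lambda}.$$

(ii) **Smoothness and convexity.** *$G$ is convex and belongs to $C^{k-1,1}(\mathbb R^n)$, with*
$$|DG|\le1,\qquad [G]_2\le2\lambda,\qquad [G]_j\le C(n,k,\epsilon)\,\lambda^{j-1}\quad(3\le j\le k).$$
*The constant does not depend on $K$. If $K$ is finite, then $G\in C^\infty(\mathbb R^n)$.*

(iii) **Tightness of approximation.** *$G(x)=F(x)$ whenever some $p\in K$ satisfies*
$$\langle x,p-q\rangle\ge\frac{|p-q|^2+\epsilon|p-q|^{1+\alpha}}{4\lambda}\quad\text{for all }q\in K.\tag{2}$$
*If $K$ is finite, this covers every $x$ with $\operatorname{dist}(x,M_K)\ge(1+\epsilon)/(2\lambda)$.*

(iv) **Volume estimate for finite sets.** *If $K$ has $m\ge2$ points and $N=\min\{n,\log m\}$, then for every $R>0$,*
$$\frac{\operatorname{meas}\{x\in B_R,\ G(x)\ne F(x)\}}{\operatorname{meas}(B_R)}\le\frac{7\sqrt n\,N^{\alpha/2}\,m^{1-\alpha}}{\lambda R}.$$

For finite $K$, let $V_p=\{x,\ \langle x,p\rangle=F(x)\}$ be the Voronoi cone of $p\in K$. The gradient of $F$ jumps by $|p-q|$ across the wall $V_p\cap V_q$. Condition (2) requires only a distance of order $|p-q|^\alpha/\lambda$ from the hyperplane $(p-q)^\perp$, so a weak kink is smoothed inside a thin strip. The next theorem shows that these widths cannot be improved in order, and it identifies the best asymptotic constant.

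**Theorem 1.2.** *Let $K\subset S^{n-1}$ be finite, with at least two points, and let $k\ge2$.*

(i) **Optimality of the contact set.** *Suppose $g\ge F$ and $[g]_k\le\lambda^{k-1}$. For almost every $x$ with $g(x)=F(x)$, some $p\in K$ satisfies*
$$\langle x,p-q\rangle\ge\frac{|p-q|^{1+\alpha}}{2\lambda}\quad\text{for all }q\in K.$$
*Consequently, up to a null set, $\{g=F\}\subset\{G=F\}$, where $G$ is given by Theorem 1.1 with parameters $2\lambda$ and $\epsilon=1$.*

(ii) **Exact asymptotic volume.** *Let $v_k(K,\lambda)$ be the infimum of $\operatorname{meas}\{x\in B_1,\ g(x)\ne F(x)\}$ over all $g$ with $[g]_k\le\lambda^{k-1}$. Then*
$$\lim_{\lambda\to\infty}\lambda\,v_k(K,\lambda)=c_k\sum_{\{p,q\}}|p-q|^{\alpha}\,\mathcal H^{n-1}(V_p\cap V_q\cap B_1),\qquad c_k=\big(4^{k-2}(k-2)!\big)^{\alpha},\tag{3}$$
*where the sum is over two-point subsets of $K$. The limit is the same if $g$ is also required to be convex and to satisfy $g\ge F$.*

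For regular polygons, (3) shows that the exponent $1-\alpha$ in Theorem 1.1(iv) is optimal for every $n$ and $k$, even among non-convex approximations. For $k=2$ the order $\sqrt{nN}$ is optimal in $m$ and $n$ together. See Examples 3.2 and 3.3.

The closest earlier results on the uniform error and on tightness concern the class $C^{1,1}$. The error bound $1/(4\lambda)$ for the upper transform is known, see [18, (1.6)]. Samakhoana and Grimmer [11] characterized the convex $C^{1,1}$ smoothings of a sublinear function that have the least uniform error. Azagra, Cappello and Hajłasz [2] obtained, on any ball, convex $C^{1,1}$ majorants which agree with a given convex function outside a set of small measure.

For higher smoothness, the usual tools are the log-sum-exp function and convolution [5, 7, 9]. The first does not touch $F$ when $m\ge2$. Convolution with a standard kernel of radius $1/\lambda$ alters $F$ in a strip of that width around every wall, however weak the kink. For the regular $m$-gon it therefore gives a factor $m$ in the volume estimate, whereas Theorem 1.1 gives $\sqrt m$ for approximations with a Lipschitz Hessian. Ghomi [8] proved that a convex polytope can be smoothed so that it keeps prescribed compact convex subsets of the interiors of its facets. That statement is qualitative. Our results determine how large the contact sets can be under a given derivative bound.

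Theorem 1.1 comes from a construction for general convex functions, Theorem 2.1, in which the smoothing radius varies from point to point. Variable radii go back to Whitney [15], see also [14, Chapter VI], but his partitions of unity do not preserve convexity. We glue by smooth maxima, a familiar device [1]. The new ingredient is the family of convex functions (5), designed so that only boundedly many scales compete at any point. It also yields a convex extension theorem, Corollary 2.5. Azagra and Mudarra solved the convex Whitney problem on arbitrary sets for the classes $C^{1,\omega}$ [3], and studied higher order jets on compact convex sets [4]. We know of no earlier version of Corollary 2.5 for $k\ge3$.

Two limitations should be noted. The function $G$ is less explicit than (1). Also, for infinite $K$ and $k\ge3$, condition (2) need not hold at points far from $M_K$, and may hold nowhere. Zhang's form of tightness cannot be kept in that generality: if $K$ is a closed half circle in the plane, then $F$ fails to be $C^2$ at points arbitrarily far from $M_K$.

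Section 2 contains the construction and the proof of Theorem 1.1. Section 3 contains the proof of Theorem 1.2 and the examples.

## 2. Tight $C^{k-1,1}$-approximations for maximum-like functions

We begin with notation. Fix an even $C^\infty$ probability density $\rho$ supported in the unit ball, and put $\rho_r=r^{-n}\rho(\cdot/r)$. For a convex function $f:\mathbb R^n\to\mathbb R$ let
$$\Delta_hf(x)=\tfrac12\big(f(x+h)+f(x-h)\big)-f(x).$$
By convexity,
$$0\le\Delta_{th}f(x)\le t\,\Delta_hf(x),\qquad 0\le t\le1.\tag{4}$$
The *flat set* of $f$, of order $k$ and scale $\lambda$, is
$$Z_\lambda(f)=\{x\in\mathbb R^n,\ \Delta_hf(x)\le\lambda^{k-1}|h|^k\text{ for all }h\in\mathbb R^n\}.$$

**Theorem 2.1.** *Let $k\ge2$ and $\lambda>0$, and let $f:\mathbb R^n\to\mathbb R$ be convex. Assume that $f$ is $1$-Lipschitz or that $Z_\lambda(f)\neq\emptyset$. Then there is a convex function $G\ge f$ such that*
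$$\{G=f\}=Z_\lambda(f),\qquad [G]_k\le C(n,k)\lambda^{k-1},$$
*and $D^jG=0$ on $Z_\lambda(f)$ for $2\le j\le k-1$. If $f$ is $1$-Lipschitz, then also*
$$G\le f+3/\lambda,\qquad |DG|\le1,\qquad [G]_j\le C(n,k)\lambda^{j-1}\quad(2\le j\le k).$$

Replacing $f$ by $\lambda f(\cdot/\lambda)$ reduces the theorem to $\lambda=1$. For $\sigma>0$ we then define
$$d_\sigma(x)=\max\Big\{0,\ \sup_{|h|\ge\sigma}\Big(\frac{\Delta_hf(x)}{|h|^{k-1}}-|h|\Big)\Big\},\qquad W_\sigma=f+\sigma^{k-1}d_\sigma,\tag{5}$$
and
$$s(x)=\inf\{\sigma>0,\ d_\sigma(x)\le\sigma\}.$$
The smoothing radius at $x$ will be comparable to $s(x)$.

We use two lemmas. The first describes the functions just defined, and the second supplies the volume bounds.

**Lemma 2.2.** *Let $f$ satisfy the assumptions of Theorem 2.1 with $\lambda=1$, and let $L=2\cdot3^k$.*

(i) *The function $d_\sigma$ is finite, and for $|x'-x|\le\sigma$,*
$$d_\sigma(x')\le d_\sigma(x)+L\big(1+d_\sigma(x)/\sigma\big)|x'-x|.$$

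(ii) *If $0<\sigma\le\tau$, then $\sigma^{k-1}d_\sigma\le\sigma\tau^{k-2}(\tau+d_\tau)$.*

(iii) *We have $d_\sigma(x)\ge s(x)$ for $\sigma<s(x)$, and $d_\sigma(x)\le s(x)$ for $\sigma>s(x)$. The function $s$ is $2L$-Lipschitz and vanishes exactly on $Z_1(f)$. If $f$ is $1$-Lipschitz, then $s\le1$.*

(iv) *$W_\sigma$ is convex. With $\eta=1/(2L+2)$, the convex $C^\infty$ function $U_\sigma=W_\sigma*\rho_{\eta\sigma}$ satisfies*
$$\sigma^{k-1}d_\sigma\le U_\sigma-f\le\tfrac12\sigma^{k-1}(3d_\sigma+\sigma).$$

For finite $K$ and distinct $p,q\in K$, put $u_{pq}=(p-q)/|p-q|$. In this case $M_K=\bigcup_p\partial V_p$. Since $\langle p,p-q\rangle=|p-q|^2/2$, we have
$$\begin{aligned}\operatorname{dist}(x,M_K)&=\min_{q\ne p}\langle x,u_{pq}\rangle\qquad\text{for }x\in V_p,\\ V_p+tp&=\{x,\ \langle x,u_{pq}\rangle\ge t|p-q|/2\text{ for all }q\ne p\}.\end{aligned}\tag{6}$$
We write $b_n$ for the volume of the unit ball of $\mathbb R^n$, and recall that $\sqrt{n/(2\pi)}\le b_{n-1}/b_n\le\sqrt n$.

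**Lemma 2.3.** *Let $K\subset S^{n-1}$ have $m\ge2$ points, let $N=\min\{n,\log m\}$, and let $\delta,t,R>0$. Then*

(i) $\operatorname{meas}\{x\in B_R,\ \operatorname{dist}(x,M_K)<\delta\}\le\sqrt n\,m\,(\delta/R)\operatorname{meas}(B_R)$;

(ii) $\operatorname{meas}\big(B_R\setminus\bigcup_p(V_p+tp)\big)\le3\sqrt{nN}\,(t/R)\operatorname{meas}(B_R)$.

*Proof of Lemma 2.2.* (i) Suppose $d_\sigma(x)<\infty$, and put $A=1+d_\sigma(x)/\sigma$. Let $\ell$ be an affine function supporting $f$ at $x$, and let $g=f-\ell\ge0$. For $|h|\ge\sigma$,
$$g(x+h)\le2\Delta_hf(x)\le2A|h|^k.\tag{7}$$
Fix $h$ with $r=|h|\ge\sigma$. By (7) and convexity, $0\le g\le2A(3r)^k$ on $\bar B(x,3r)$. Hence $g$ is $LAr^{k-1}$-Lipschitz on $\bar B(x,2r)$. Since $g(x')\ge0=g(x)$,
$$\Delta_hf(x')\le\tfrac12\big(g(x'+h)+g(x'-h)\big)\le\Delta_hf(x)+LAr^{k-1}|x'-x|.$$
This proves the inequality, and shows that $d_\sigma$ is finite everywhere once it is finite at one point. On $Z_1(f)$ we have $d_\sigma=0$. If $f$ is $1$-Lipschitz, then $\Delta_hf\le|h|$, so $d_\sigma\le\sigma^{2-k}$ and $d_1=0$. Thus $d_\sigma$ is finite under either assumption.

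(ii) In the supremum defining $\sigma^{k-1}d_\sigma$, a vector with $|h|\ge\tau$ contributes at most $\sigma^{k-1}d_\tau\le\sigma\tau^{k-2}d_\tau$. By (4), a vector with $\sigma\le|h|\le\tau$ contributes at most
$$\Big(\frac\sigma{|h|}\Big)^{k-1}\Delta_hf\le\frac\sigma{|h|}\cdot\frac{|h|}\tau\,\Delta_{\tau h/|h|}f\le\sigma\tau^{k-2}(\tau+d_\tau).$$

(iii) The function $\sigma\mapsto d_\sigma(x)$ is finite and non-increasing, so $s(x)<\infty$. If $\sigma<\tau<s(x)$, then $d_\sigma(x)\ge d_\tau(x)>\tau$. If $s(x)<\tau<\sigma$, then $d_\sigma(x)\le d_\tau(x)\le\tau$. Letting $\tau\to s(x)$ gives the first two claims. It follows that $s(x)=0$ if and only if $d_\sigma(x)=0$ for all $\sigma$, that is, $x\in Z_1(f)$.

For $x'\ne x$, put $\tau=s(x)+2L|x'-x|$. Then $d_\tau(x)\le s(x)\le\tau$, and (i) gives $d_\tau(x')\le\tau$. Hence $s(x')\le\tau$, which is the Lipschitz bound. If $f$ is $1$-Lipschitz, then $d_1=0$ gives $s\le1$.

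(iv) The function $W_\sigma$ is the supremum of $f$ and the functions
$$x\mapsto(1-\theta)f(x)+\theta\,\frac{f(x+h)+f(x-h)}2-\sigma^{k-1}|h|,\qquad|h|\ge\sigma,\quad\theta=\Big(\frac\sigma{|h|}\Big)^{k-1}\le1.$$
All of these are convex, so $W_\sigma$ is convex. Jensen's inequality gives $U_\sigma\ge W_\sigma$. For $|z|\le\eta\sigma$, (4) and (i) give
$$\Delta_zf(x)\le\eta\sigma^{k-1}(\sigma+d_\sigma(x)),\qquad d_\sigma(x+z)-d_\sigma(x)\le L\eta(\sigma+d_\sigma(x)).$$
Integrating against the even density $\rho_{\eta\sigma}$, we obtain $U_\sigma-W_\sigma\le\frac12\sigma^{k-1}(\sigma+d_\sigma)$. □

*Proof of Lemma 2.3.* (i) Almost every great circle meets the boundary of the convex cone $V_p$ in at most two points, and meets a given hyperplane through $0$ in exactly two. The spherical Crofton formula [12] therefore gives
$$\mathcal H^{n-1}(\partial V_p\cap B_R)\le b_{n-1}R^{n-1}.$$
For $x\in V_p\cap B_R$, a nearest point of $\partial V_p$ is the orthogonal projection of $x$ onto the hyperplane of a facet. This point lies in that facet, and it lies in $B_R$ because the hyperplane contains $0$. Hence the points of $V_p\cap B_R$ within distance $\delta$ of $M_K$ have measure at most $\delta b_{n-1}R^{n-1}$. Now sum over $p$.

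(ii) Put $\tau=t/R$. Since $N\ge\log2$, the claim is trivial unless $\tau\sqrt n<1$, which we assume. By (6), the sets $V_p+tp$ are pairwise disjoint. Translating each one back, we find
$$\operatorname{meas}\Big(B_R\cap\bigcup_p(V_p+tp)\Big)=\operatorname{meas}\{y,\ |y|^2+2tF(y)+t^2<R^2\}.$$
The last set is star-shaped. Its radius in the direction $v\in S^{n-1}$ is $Rr(v)$, where
$$r(v)=\sqrt{1-\tau^2(1-F(v)^2)}-\tau F(v)\ge1-\tau^2-\tau F(v).$$
As $1-r^n\le n(1-r)$, the relative measure to be estimated is at most $n\tau^2+n\tau\bar F$, where $\bar F$ is the mean of $F$ on the sphere.

The spherical mean of $e^{a\langle v,p\rangle}$ is at most $e^{a^2/(2n)}$. By Jensen's inequality, $a\bar F\le\log m+a^2/(2n)$ for all $a>0$. Hence
$$\bar F\le\min\{1,\sqrt{2\log m/n}\}\le\sqrt{2N/n}.$$
The relative measure is thus at most $\tau\sqrt n(1+\sqrt{2N})\le3\tau\sqrt{nN}$. □

*Proof of Theorem 2.1.* We take $\lambda=1$ and write $Z=Z_1(f)$. Constants $C$ depend only on $n$ and $k$.

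Let $\sigma_j=2^j$ for $j\in\mathbb Z$. Let $\zeta_j$ be independent random variables with values in $[2,3]$ and a common $C^\infty$ density on $\mathbb R$. Define
$$G(x)=\mathbb E\,\sup_{j\in\mathbb Z}\big(U_{\sigma_j}(x)-\zeta_j\sigma_j^k\big).\tag{8}$$

*Step 1: only comparable scales compete.* Fix $x$, and put $s=s(x)$ and $T_j=U_{\sigma_j}(x)-\zeta_j\sigma_j^k-f(x)$. By Lemma 2.2(iv),
$$\sigma_j^{k-1}\big(d_{\sigma_j}(x)-3\sigma_j\big)\le T_j\le\tfrac32\sigma_j^{k-1}\big(d_{\sigma_j}(x)-\sigma_j\big).$$
Lemma 2.2(iii) shows that $T_j<0$ whenever $\sigma_j>s$. Also $T_j\ge-3\sigma_j^k$, and this bound tends to $0$ as $j\to-\infty$. So $\sup_jT_j=0$ if $s=0$.

Suppose $s>0$. The index $i$ with $s/8<\sigma_i\le s/4$ has $d_{\sigma_i}(x)\ge s$, hence $T_i\ge2\cdot8^{-k}s^k$. For $\sigma_j\le s$, Lemma 2.2(ii) with $\tau\downarrow s$ gives $T_j\le3\sigma_js^{k-1}$. Therefore, for every value of the random variables, the supremum in (8) is attained at an index with
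$$\tfrac12\,8^{-k}s(x)\le\sigma_j\le s(x).\tag{9}$$
In both cases,
$$2\cdot8^{-k}s(x)^k\le G(x)-f(x)\le3s(x)^k.\tag{10}$$
Thus $G$ is finite and $\{G=f\}=Z$. As an average of suprema of convex functions, $G$ is convex.

*Step 2: derivatives outside $Z$.* Fix $x_0\notin Z$ and put $s_0=s(x_0)$. The set
$$J=\{j,\ 8^{-k}s_0/4\le\sigma_j\le2s_0\}$$
has at most $3k+4$ elements. Define
$$\Psi(v)=\mathbb E\max_{j\in J}(v_j-\zeta_j\sigma_j^k),\qquad v\in\mathbb R^J.$$
This is the convolution of a $1$-Lipschitz function with a smooth product density whose scales are all comparable to $s_0^k$. Hence $\Psi\in C^\infty$ and
$$\|D^l\Psi\|\le Cs_0^{k(1-l)},\qquad1\le l\le k.\tag{11}$$
Adding a constant to every $v_j$ adds the same constant to $\Psi(v)$. Let $\ell$ be an affine function supporting $f$ at $x_0$. By (9) and the continuity of $s$,
$$G-\ell=\Psi\big((U_{\sigma_j}-\ell)_{j\in J}\big)\quad\text{near }x_0.\tag{12}$$

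On $\bar B(x_0,2s_0)$ we have $0\le f-\ell\le Cs_0^k$, by (7) with $\sigma=2s_0$ and convexity. On the same ball $s<\tau:=(2+4L)s_0$, so Lemma 2.2(ii) and (iii) give $\sigma_j^{k-1}d_{\sigma_j}\le2\tau^k$ for $j\in J$. Thus $0\le W_{\sigma_j}-\ell\le Cs_0^k$ there. Since $U_{\sigma_j}-\ell=(W_{\sigma_j}-\ell)*\rho_{\eta\sigma_j}$,
$$\|D^i(U_{\sigma_j}-\ell)(x_0)\|\le Cs_0^{k-i},\qquad1\le i\le k,\quad j\in J.\tag{13}$$

Now differentiate (12) $i$ times. Each term is a derivative $D^l\Psi$ applied to $l$ factors of the form (13), whose orders add up to $i$. By (11), the term is at most $Cs_0^{k(1-l)}s_0^{kl-i}$. We conclude that $G$ is $C^\infty$ outside $Z$, and
$$\|D^iG(x)\|\le Cs(x)^{k-i},\qquad x\notin Z,\quad2\le i\le k.\tag{14}$$

*Step 3: derivatives on $Z$.* Let $y\in Z$, and let $\ell_y$ be an affine function supporting $f$ at $y$. Then $0\le f(x)-\ell_y(x)\le2|x-y|^k$ and $s(x)\le2L|x-y|$. By (10),
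$$0\le G(x)-\ell_y(x)\le C|x-y|^k.\tag{15}$$
We claim that for $1\le i\le k-1$ the derivative $D^iG$ exists everywhere, and
$$\|D^iG(x)-D^iG(y)\|\le C|x-y|^{k-i},\qquad x\in\mathbb R^n,\quad y\in Z.\tag{16}$$

For $i=1$, (15) shows that $G$ is differentiable at $y$ with $DG(y)=D\ell_y$. The convex function $G-\ell_y$ lies between $0$ and $C(2r)^k$ on $\bar B(y,2r)$, so its gradient is at most $Cr^{k-1}$ on $\bar B(y,r)$. This is (16) for $i=1$.

If (16) holds for some $i\le k-2$, then $D^{i+1}G$ exists and vanishes on $Z$. Estimate (14) and the bound $s(x)\le2L|x-y|$ then give (16) for $i+1$. The claim follows, and so does the vanishing of $D^jG$ on $Z$ for $2\le j\le k-1$.

Now take any $x,x'$. If the segment $[x,x']$ misses $Z$, integrate (14) with $i=k$ along it. If it contains a point $y\in Z$, apply (16) with $i=k-1$ to both $x$ and $x'$. Either way,
$$\|D^{k-1}G(x)-D^{k-1}G(x')\|\le C|x-x'|.$$

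Finally, let $f$ be $1$-Lipschitz. Then $s\le1$, so (10) gives $G\le f+3$, and (14) gives $[G]_j\le C$ for $2\le j<k$. A convex function bounded above by $|x|+\text{const}$ is $1$-Lipschitz, so $|DG|\le1$. □

For a supremum of affine functions there is a simple test for membership in the flat set. It applies in particular to piecewise affine convex functions.

**Corollary 2.4.** *Let $f=\sup_i\ell_i$ be finite, where each $\ell_i$ is affine with gradient $a_i$ and $|a_i|\le1$. Let $G$ be given by Theorem 2.1. If, for some $i$,*
$$\ell_i(x)-\ell_j(x)\ge|a_i-a_j|^{1+\alpha}/\lambda\quad\text{for all }j,$$
*then $G(x)=\ell_i(x)$ and $DG(x)=a_i$.*

*Proof.* We have $f(x)=\ell_i(x)$ and
$$f(x+h)-\ell_i(x+h)\le\sup_{\theta\ge0}\big(\theta|h|-\theta^{1+\alpha}/\lambda\big)\le\lambda^{k-1}|h|^k,$$
because the bracket is positive only when $\theta<(\lambda|h|)^{k-1}$. Hence $x\in Z_\lambda(f)$. So $G\ge\ell_i$ with equality at $x$, and the gradients agree there. □

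*Proof of Theorem 1.1.* Since $F$ is positively homogeneous, the rescaling $G\mapsto G(\lambda\,\cdot)/\lambda$ lets us assume $\lambda=1$. Let $G_0$ be given by Theorem 2.1 for $f=F$ at scale $24/\epsilon$. Then $F\le G_0\le F+\epsilon/8$. Put
$$G_1(x)=\min_y\big(G_0(y)+|x-y|^2\big)+\tfrac14.$$
By (1),
$$C^u_{2,1}(F)\le G_1\le C^u_{2,1}(F)+\epsilon/8,\qquad F\le C^u_{2,1}(F)\le F+\tfrac14.\tag{17}$$

We use the standard properties of the Moreau envelope [10]. The function $G_1$ is convex and $[G_1]_2\le2$. The minimizer is $y=P(x)$, where $P=(I+\frac12DG_0)^{-1}$ is $1$-Lipschitz, and
$$DG_1=DG_0\circ P=2(I-P).$$
In particular $|DG_1|\le1$.

If $k\ge3$, the inverse function theorem gives $DP=(I+\frac12D^2G_0\circ P)^{-1}$. Matrix inversion has bounded derivatives of each order on the symmetric matrices $A\ge I$. Also $[G_0]_j\le C(n,k,\epsilon)$ for $2\le j\le k$. By the chain rule and induction on $i$, the map $D^iP$ is Lipschitz with constant $C(n,k,\epsilon)$ for $0\le i\le k-2$. Hence $[G_1]_j\le C(n,k,\epsilon)$ for $3\le j\le k$.

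Next suppose that $p\in K$ and
$$\langle x,p-q\rangle\ge\tfrac14|p-q|^2+\tfrac\epsilon8|p-q|^{1+\alpha}\quad\text{for all }q\in K.\tag{18}$$
Then $y=x-p/2$ satisfies $\langle y,p-q\rangle\ge\frac\epsilon8|p-q|^{1+\alpha}$ for all $q\in K$. By Corollary 2.4, $G_0(y)=\langle y,p\rangle$ and $DG_0(y)=p$. Thus $P(x)=y$ and
$$G_1(x)=\langle y,p\rangle+\tfrac12=\langle x,p\rangle=F(x).$$

If $K$ is infinite, take $G=G_1$. If $K$ is finite, take $G=G_1*\rho_r$, where $0<r\le\epsilon/8$ and $r\le\epsilon|p-q|^\alpha/8$ for all distinct $p,q\in K$. Convolution preserves convexity and the derivative bounds, and $G_1\le G\le G_1+r$. If $x$ satisfies (2), then (18) holds throughout $\bar B(x,r)$. So $G_1$ is linear on that ball and $G(x)=F(x)$.

Together with (17), this proves (i), (ii) and the first claim of (iii). The second claim of (iii) follows from (6), since $|p-q|+\epsilon|p-q|^\alpha\le2(1+\epsilon)$.

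It remains to prove (iv). For $0\le\theta\le2$ we have
$$\tfrac14(\theta+\epsilon\theta^\alpha)\le\tfrac34\theta^\alpha.\tag{19}$$
Put $\theta_0=\sqrt N/m$. If $x\in V_p$ and $G(x)\ne F(x)$, then by (iii) and (19) some $q\ne p$ satisfies
$$\langle x,u_{pq}\rangle<|p-q|^\alpha\le\max\{\theta_0^\alpha,\ \theta_0^{\alpha-1}|p-q|\}.$$
Let $\delta=\theta_0^\alpha$ and $t=2\theta_0^{\alpha-1}$. By (6), either $\operatorname{dist}(x,M_K)<\delta$ or $x\notin V_p+tp$. In the second case $x$ lies in none of the sets $V_{p'}+tp'$, because each of them is contained in the interior of $V_{p'}$. By Lemma 2.3, the relative measure of the non-contact set in $B_R$ is at most
$$\frac{\sqrt n\,m\,\theta_0^\alpha+6\sqrt{nN}\,\theta_0^{\alpha-1}}R=\frac{7\sqrt n\,N^{\alpha/2}m^{1-\alpha}}R.\qquad\square$$

The last result of this section is the extension theorem. For $k=2$ it is known [3].

**Corollary 2.5.** *Let $k\ge2$, let $A\subset\mathbb R^n$ be any non-empty set, and let $\ell_y$, $y\in A$, be affine functions. Let $M\in[0,\infty]$ be the infimum of all $M'\ge0$ such that*
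$$\ell_z(x)\le\ell_y(x)+M'|x-y|^k\qquad\text{for all }y,z\in A,\ x\in\mathbb R^n.$$
*There is a convex $G\in C^{k-1,1}(\mathbb R^n)$ whose Taylor polynomial of degree $k-1$ at each $y\in A$ equals $\ell_y$ if and only if $M<\infty$. Every such $G$ has $[G]_k\ge k!\,M$, and one can achieve $[G]_k\le C(n,k)M$.*

*Proof.* If $G$ exists, then convexity and Taylor's formula give
$$\ell_z(x)\le G(x)\le\ell_y(x)+[G]_k|x-y|^k/k!.$$
Conversely, if $M=0$ then all the $\ell_y$ coincide, and we take $G$ to be this affine function. If $0<M<\infty$, put $f=\sup_z\ell_z$ and $\lambda=M^\alpha$. Then $0\le f(x)-\ell_y(x)\le M|x-y|^k$ for $y\in A$, so $A\subset Z_\lambda(f)$. The function $G$ of Theorem 2.1 satisfies $G\ge\ell_y$ with equality at $y$, and its derivatives of orders $2,\dots,k-1$ vanish at $y$. □

## 3. Optimal contact sets and non-contact volumes

The constant $c_k$ comes from a classical one-dimensional problem, whose solution is the perfect B-spline of Louboutin and Schoenberg [13]. We include the short proof.

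**Lemma 3.1.** *Let $k\ge2$.*

(i) *If $\varphi\in C^{k-1,1}(\mathbb R)$, $a<b$, and $\varphi^{(i)}(a)=\varphi^{(i)}(b)=0$ for $2\le i\le k-1$, then*
$$|\varphi'(b)-\varphi'(a)|\le[\varphi]_k\big((b-a)/c_k\big)^{k-1}.$$

(ii) *There is an even probability density $\beta\in W^{k-2,\infty}(\mathbb R)$, supported in $[-\frac12,\frac12]$, with $\|\beta^{(k-2)}\|_\infty=c_k^{k-1}$.*

*Proof of Lemma 3.1.* Put $\nu=k-2$. Let $Q$ be the monic Chebyshev polynomial of the second kind of degree $\nu$ for the interval $[a,b]$. We use the following classical facts [6]. The polynomial $Q$ has $\nu$ simple zeros in $(a,b)$, placed symmetrically. The function $\operatorname{sgn}Q$ is orthogonal on $[a,b]$ to all polynomials of degree less than $\nu$. Finally, $\int_a^b|Q|=(b-a)^{\nu+1}/4^\nu$.

Integrating by parts $\nu$ times gives
$$\varphi'(b)-\varphi'(a)=\int_a^b\varphi''=\frac{(-1)^\nu}{\nu!}\int_a^b\varphi^{(k)}Q,$$
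and (i) follows.

For (ii), take $[a,b]=[-\frac12,\frac12]$. If $\nu=0$, let $\beta$ be the indicator function of this interval. Otherwise let $S$ be the $\nu$-fold primitive of $\mathbf 1_{[a,b]}\operatorname{sgn}Q$ which vanishes to the left of $a$. By orthogonality, $S$ also vanishes to the right of $b$. By symmetry it is even. Integration by parts gives $|\int S|=c_k^{1-k}$.

If $S$ had a zero in $(a,b)$, repeated use of Rolle's theorem would give $\nu+2$ zeros of $S^{(\nu-1)}$ in $[a,b]$. This is impossible, since $S^{(\nu-1)}$ is strictly monotone on each of $\nu+1$ intervals covering $[a,b]$. So $S$ has constant sign, and $\beta=S/\int S$ has the required properties. □

*Proof of Theorem 1.2.* (i) The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Apply this repeatedly to $g-\langle\cdot,p\rangle$. For almost every $x\in V_p$ with $g(x)=F(x)$, we find that the Taylor polynomial of $g$ of degree $k-1$ at $x$ is $\langle\cdot,p\rangle$. At such a point,
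$$\langle x+h,q\rangle\le g(x+h)\le\langle x+h,p\rangle+\lambda^{k-1}|h|^k/k!\qquad(q\in K,\ h\in\mathbb R^n).$$
For $q\ne p$, the choice $h=-|p-q|^\alpha u_{pq}/\lambda$ gives
$$\langle x,p-q\rangle\ge(1-1/k!)\,|p-q|^{1+\alpha}/\lambda.$$
This proves the first claim. By (19), it implies (2) with $2\lambda$ in place of $\lambda$, which proves the second.

(ii) Both bounds use the fact that three distinct points of a sphere are affinely independent.

*Lower bound.* The points $x$ at which $\langle x,\cdot\rangle$ has three or more maximizers in $K$ lie in finitely many subspaces of dimension $n-2$. We can therefore choose compact sets $S_{pq}\subset V_p\cap V_q\cap B_1$ on which $p$ and $q$ are the only maximizers, with $\mathcal H^{n-1}(S_{pq})$ as close as we like to $\mathcal H^{n-1}(V_p\cap V_q\cap B_1)$. For small $r>0$ the cylinders
$$\{y+tu_{pq},\ y\in S_{pq},\ |t|\le r\}$$
are disjoint and lie in $B_1$, and $F=\max\{\langle\cdot,p\rangle,\langle\cdot,q\rangle\}$ on the cylinder belonging to $\{p,q\}$.

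Let $[g]_k\le\lambda^{k-1}$. Fix $y\in S_{pq}$, and put $\theta=|p-q|$ and
$$\varphi(t)=g(y+tu_{pq})-\langle y+tu_{pq},q\rangle.$$
On this segment the contact set is the union of
$$A_-=\{t\in[-r,0],\ \varphi(t)=0\}\quad\text{and}\quad A_+=\{t\in[0,r],\ \varphi(t)=\theta t\}.$$
If either set is finite, the non-contact part of the segment has length at least $r$.

Otherwise let $a$ be the largest accumulation point of $A_-$, and let $b$ be the smallest accumulation point of $A_+$. Only countably many contact points lie in $(a,b)$. By Rolle's theorem, $\varphi'(a)=0$, $\varphi'(b)=\theta$, and the derivatives of orders $2,\dots,k-1$ vanish at both points. So $a<b$, and Lemma 3.1(i) gives $b-a\ge c_k\theta^\alpha/\lambda$.

For all large $\lambda$, Fubini's theorem now yields
$$\lambda\,v_k(K,\lambda)\ge c_k\sum_{\{p,q\}}|p-q|^\alpha\,\mathcal H^{n-1}(S_{pq}).$$
This proves the lower bound in (3).

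*Upper bound.* Fix $\epsilon>0$, and put $w_{pq}=(1+\epsilon)c_k|p-q|^\alpha$. We shall construct a convex $G\ge F$ with $[G]_k\le1$ such that, as $R\to\infty$,
$$\operatorname{meas}\{x\in B_R,\ G(x)\ne F(x)\}\le\sum_{\{p,q\}}w_{pq}\,\mathcal H^{n-1}(V_p\cap V_q\cap B_R)+O(R^{n-2}).\tag{20}$$
The upper bound then follows by taking $g=G(\lambda\,\cdot)/\lambda$ and $R=\lambda$, and finally letting $\epsilon\to0$.

For each pair define the convex function
$$g_{pq}(x)=\Big\langle x,\frac{p+q}2\Big\rangle+\frac{|p-q|}2\int\big|\langle x,u_{pq}\rangle-w_{pq}t\big|\,\beta(t)\,dt.$$
Its second derivative in the direction $u_{pq}$ is $|p-q|w_{pq}^{-1}\beta(\langle x,u_{pq}\rangle/w_{pq})$. Hence $[g_{pq}]_k=(1+\epsilon)^{1-k}<1$, and its derivatives of orders $1,\dots,k-1$ are bounded.

Put $\kappa=2\max w_{pq}$. Then
$$0\le g_{pq}(x)-\max\{\langle x,p\rangle,\langle x,q\rangle\}\le\kappa.$$
The difference vanishes when $|\langle x,u_{pq}\rangle|\ge w_{pq}/2$, and in particular when $|\langle x,p-q\rangle|\ge\kappa$. If $K$ has two points, we take $G=g_{pq}$. From now on $K$ has at least three points.

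Let $H=\max_{\{p,q\}}g_{pq}$, so that $H$ is convex and $F\le H\le F+\kappa$. Let $\gamma(x)$ be the difference between the largest and the third largest of the numbers $\langle x,p\rangle$, $p\in K$, counted with multiplicity.

We claim that if $\gamma(x_0)>2\kappa$, and $p$ and $q$ give the largest and second largest values at $x_0$, then $H=g_{pq}$ near $x_0$. Indeed, for $x$ near $x_0$, every $q'\notin\{p,q\}$ has $\langle x,q'\rangle<\langle x,p\rangle-2\kappa$. The other pairs are of three kinds.

- A pair $\{p,q'\}$ has $g_{pq'}(x)=\langle x,p\rangle$.
- A pair $\{q',q''\}$ disjoint from $\{p,q\}$ has $g_{q'q''}(x)\le\langle x,p\rangle$.
- A pair $\{q,q'\}$ has $g_{qq'}(x)=\langle x,q\rangle$ if $\langle x,q\rangle\ge\langle x,p\rangle-\kappa$, and $g_{qq'}(x)\le\langle x,p\rangle$ otherwise.

Each of these values is at most $g_{pq}(x)$, which proves the claim.

It remains to smooth $H$ where $\gamma\le2\kappa$. Let $J_0(x)$ be the mean of the three largest numbers $\langle x,p\rangle$. This function is convex and $1$-Lipschitz, and
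$$F-2\gamma/3\le J_0\le F-\gamma/3.$$
For $\Lambda\ge\max\{1,2\kappa\}$ put $J=J_0*\rho_\Lambda+3\Lambda$. Then $J_0+3\Lambda\le J\le J_0+4\Lambda$, and $\|D^iJ\|=O(\Lambda^{1-i})$ for $1\le i\le k$.

Choose a convex $\psi\in C^\infty(\mathbb R)$ with $\psi(t)=\max\{t,0\}$ for $|t|\ge1$, and set
$$G=J+\Lambda\,\psi\big((H-J)/\Lambda\big).$$
Since $0\le\psi'\le1$, this is a convex non-decreasing function of $H$ and $J$. Hence $G$ is convex, and $G\ge H\ge F$.

Where $\gamma\le2\kappa$ we have $J-H\ge3\Lambda-7\kappa/3>\Lambda$, so $G=J$ near each such point. Near any other point, $H$ is one of the functions $g_{pq}$. There the chain rule gives, almost everywhere,
$$D^kG=\psi'\,D^kg_{pq}+(1-\psi')\,D^kJ+O(1/\Lambda),$$
uniformly in $x$. Since $[g_{pq}]_k<1$, we can fix $\Lambda$ so large that $[G]_k\le1$.

The set $\{\gamma<15\Lambda\}$ is covered by finitely many intersections of two non-parallel slabs. Its measure in $B_R$ is therefore $O(R^{n-2})$.

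If $\gamma(x)\ge15\Lambda$, then $J(x)\le F(x)-\Lambda$, so $G(x)=g_{pq}(x)$ for the two leading points $p,q$. If moreover $x\in B_R$ and $G(x)\ne F(x)$, then $x$ is within $w_{pq}/2$ of its projection $x'$ onto $u_{pq}^\perp$. Passing from $x$ to $x'$ changes each value $\langle x,q'\rangle$, $q'\in K$, by less than $w_{pq}/2$, and $w_{pq}<15\Lambda$. Hence $x'\in V_p\cap V_q\cap B_R$. This proves (20). □

We finish with two examples which show that Theorem 1.1(iv) is sharp.

**Example 3.2.** Let $K$ be the vertex set of a regular $m$-gon on a great circle of $S^{n-1}$, with $m\ge3$. The walls are $m$ half-hyperplanes, and the gradient jumps by $2\sin(\pi/m)\ge4/m$ across each of them. By (3),
$$\lim_{\lambda\to\infty}\frac{\lambda\,v_k(K,\lambda)}{b_n}=c_k\,\frac{m\,b_{n-1}}{2b_n}\Big(2\sin\frac\pi m\Big)^{\alpha}\ge\frac16\sqrt n\,m^{1-\alpha}.$$
Suppose a family of approximations satisfies $[g_\lambda]_k\le(A\lambda)^{k-1}$ and a volume estimate of the form $C(m,n)/(\lambda R)$. Then $C(m,n)\ge\sqrt n\,m^{1-\alpha}/(6A)$. So the exponent of $m$ in Theorem 1.1(iv) cannot be lowered while the derivative bound remains independent of $K$.

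**Example 3.3.** Let $k=2$, $m\ge2$ and $d=\min\{n,\lfloor\log_2m\rfloor\}$, so that $d\ge N/2$. The set $K=\{\pm d^{-1/2}\}^d\times\{0\}\subset S^{n-1}$ has at most $m$ points. Its walls fill $d$ coordinate hyperplanes, and every jump equals $2/\sqrt d$. By (3),
$$\lim_{\lambda\to\infty}\frac{\lambda\,v_2(K,2\lambda)}{b_n}=\sqrt d\,\frac{b_{n-1}}{b_n}\ge\frac14\sqrt{nN}.$$
Theorem 1.1(iv) gives the upper bound $7\sqrt{nN}$. Hence, for approximations with a $2\lambda$-Lipschitz gradient and sets of at most $m$ points, the best constant in the volume estimate is $\sqrt{n\min\{n,\log m\}}$ up to an absolute factor.
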